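# WHEN LEARNING COLLAPSES THE CAUSAL HIERARCHY FOR AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent's beliefs about experiments do not determine its counterfactual preferences. That impossibility concerns an agent that is held fixed. We ask what can be inferred by an observer who may also train the agent on observational or experimental information and then read its interventional beliefs again, without knowing its learning rule. We study finite structural causal models in which confounding is unrestricted within each confounded component. First, if there is one component and the agent changes its model no more than each lesson requires, one observational lesson per action reveals any preference conditional on factual evidence. For other learners we give an optimal error bound in terms of the excess change. Second, for any such diagram, we give a necessary and sufficient graphical criterion for minimal-change learning to reveal a counterfactual quantity. For binary variables in one component, it reveals the entire counterfactual layer. Third, full-support gradient learners that obey the law of likelihood, and can be trained to rule out a response, reveal the entire layer unless some component is a lone binary variable with parents. This exception cannot be dropped. Finally, given a root context variable, a black-box agent with coherent interventional beliefs is monotone under data filtering exactly when it behaves as if it had a counterfactual model of that context. The counterfactuals it represents are then unique.

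## 1 INTRODUCTION

Two physicians may agree on the outcome of every trial and still disagree on whether a patient who died would have survived under another treatment. Judgements of harm, fairness and responsibility turn on disagreements of this kind (Kusner et al., 2017; Richens et al., 2022). We would like to know how an artificial agent makes such judgements before we deploy it.

The known answers are negative. Interventional probabilities almost never determine counterfactual ones (Bareinboim et al., 2022; Ibeling & Icard, 2021). Anonymous (2026) showed that they almost never determine all counterfactual *rankings* of actions either, and called for assumptions that restore identification. Results that extract a world model from an agent's policy recover its interventional layer (Richens & Everitt, 2024; Richens et al., 2025; Nayebi, 2026).

These results treat the agent as frozen. An artificial agent, however, can be copied and trained. Suppose we teach it that patients of a certain kind are no longer seen. To accommodate the lesson it must remove some individuals from the population it imagines, and with them whatever they would have done under other treatments. Its predictions for those treatments then move by an amount that depends on its counterfactual beliefs.

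The central message of this paper is that,

*With confounding unrestricted, an agent that learns by minimal change reveals its counterfactual preferences through the way its interventional beliefs move.*

Some assumption on learning is unavoidable, because an agent that discards its model at the first lesson reveals nothing new. Our assumptions leave the learning rule unknown and allow it to depend on the whole training history. They impose no monotonicity or functional form on the causal mechanisms. For finite models, we prove four results.

- With one confounded component, minimal change reveals every preference conditional on factual evidence. The error for any other learner is controlled, optimally, by its excess change (Thm. 1).
- In any diagram with unrestricted confounding inside components, a graphical criterion describes exactly what minimal change reveals (Thm. 2).
- Teachable, full-support gradient learners that obey the law of likelihood reveal all counterfactuals, apart from an exception for lone binary variables (Thm. 3).
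- Given a root context, one observable monotonicity property is equivalent to behaving as if one had a counterfactual model of that context (Thm. 4).

## 2 Causality, Agents, and Learning

All variables take finitely many values, and at least two. Bold letters denote sets of variables or their values, and TV is total variation distance.

### 2.1 Causality

A *diagram* is a directed acyclic graph over $\mathbf V$ together with a partition of $\mathbf V$ into *components*. A structural causal model (SCM) is compatible with it if each mechanism reads only its parents $\mathrm{Pa}_V$ and its exogenous variables, and the exogenous variables of different components are independent. Within a component, confounding is unrestricted. Knowing only a temporal order, as in Anonymous (2026), corresponds to a complete graph with one component.

A *response* is a potential outcome $V_\pi$, where $\pi$ assigns values to all parents of $V$. For an assignment $\mathbf v$ to all variables, $V[\mathbf v]$ denotes the response of $V$ to the parent values in $\mathbf v$. A *unit* $\omega$ of a component $D$ gives a value $\omega(s)$ to each response $s$ of a variable in $D$. Up to counterfactual equivalence, a model is a distribution $p_D$ over the units of each component (Balke & Pearl, 1994). The product of these distributions is its *Layer 3*.

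An *experiment* on $D$ leaves a nonempty set $S\subseteq D$ free and sets all other variables to values $\mathbf z$. It partitions the units into *cells*, one for each outcome. The cell of an outcome $\mathbf v$ extending $\mathbf z$ is

$$\{\omega:\ \omega(W[\mathbf v])=\mathbf v(W)\ \text{ for all } W\in S\}.$$

Each cell probability is an interventional probability, and each $P(\mathbf V_{\mathbf z}=\mathbf v)$ is a product of cell probabilities (Tian & Pearl, 2002). The cell probabilities therefore make up *Layer 2*. With one component, $S=\mathbf V$ is passive observation.

### 2.2 Agents and how they learn

An agent has a model and a utility $\mathcal U(Y)\in[0,1]$. A *counterfactual preference* ranks actions $x$ by $\mathbb E[\mathcal U(Y_{x,\alpha})\mid\beta]$, where $\alpha$ is a further intervention, possibly empty, and $\beta$ is a factual event of positive probability. For example, $\beta$ may say that an action was taken and failed.

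**Definition 1** (Learner). A *lesson* consists of an experiment and a target distribution $Q$ for its outcome. A *learner* assigns a model to each finite sequence of lessons, called a *curriculum*. After each lesson, the experiment has distribution $Q$ and the other components are unchanged.

A lesson is a statement about a population under a single regime. It never shows one individual under two actions.

**Definition 2** (Waste). Suppose a lesson changes $p_D$ to $p_D'$, and the outcome distribution from $P$ to $Q$. Its *waste* is $w=\mathrm{TV}(p_D,p_D')-\mathrm{TV}(P,Q)$. A learner is *conservative* if its waste is always zero.

Let $\mathrm{gain}(A)$ and $\mathrm{loss}(A)$ be the total increase and the total decrease in probability among the units of a cell $A$. Then

$$w=\sum_A\min\{\mathrm{gain}(A),\mathrm{loss}(A)\}.\tag{1}$$

So a learner is conservative exactly when it never promotes one unit and demotes another that makes the same prediction about the lesson. Jeffrey conditioning, which rescales each cell, is conservative. So is editing the mechanisms of just enough units to move them from shrinking cells to growing ones, in the manner of imaging (Lewis, 1976). A learner may mix such rules in any history-dependent way.

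### 2.3 Behaviour and collapse

**Definition 3** (Revealed quantity). The *behaviour* of a learner is the map from curricula to the Layer 2 of the resulting model. A quantity is *revealed* within a class of learners if any two members with the same behaviour give it the same value in their initial models.

As in the earlier hierarchy theorems, the observer can read Layer 2 exactly. The new ability is to do so after training copies of the agent.

**Example 1.** Let $X$ be uniform on $\{0,1,2\}$ and let $U$ be an independent fair bit. One agent believes that $(Y_0,Y_1,Y_2)=(U,U,1-U)$, and another that $(Y_0,Y_1,Y_2)=(U,1-U,U)$. They agree on Layer 2, but rank actions 1 and 2 oppositely given $\beta=\{X=0,Y=0\}$ (Anonymous, 2026, Ex. 3).

Teach both the observational distribution in which the mass $1/6$ of $\beta$ has moved to $\{X=1,Y=0\}$. If they are conservative, the first still predicts $P(Y_1=1)=1/2$ and the second predicts $1/3$. This holds whichever units they create in the receiving cell, since all of those have $Y_1=0$. □

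## 3 A Causal Hierarchy for Learning Agents

Our first result extends Ex. 1 to every counterfactual preference and every learner.

**Theorem 1** (Preference collapse). *Suppose there is one component. Fix an intervention $\mathbf z$, a factual event $\beta$ of positive probability, and an outcome $\mathbf v^\circ$ that agrees with $\mathbf z$. Give any learner the observational lesson that moves all probability of $\beta$ to $\mathbf v^\circ$. Let $w$ be its waste and $\mathbb E'$ its expectation afterwards. Then*

$$\left|\,\mathbb E[\mathcal U(Y_{\mathbf z})\mid\beta]-\mathcal U(y^\circ)-\frac{\mathbb E[\mathcal U(Y_{\mathbf z})]-\mathbb E'[\mathcal U(Y_{\mathbf z})]}{P(\beta)}\,\right|\le\frac{w}{P(\beta)}.\tag{2}$$

*In particular, conservative learning reveals every counterfactual preference, at every agent.*

*No use of behaviour improves on (2) in general. Take the confounded graph $X\to Y$ with $Y$ binary, actions $x_0\ne x_1$, and $\beta=\{X=x_0,Y=0\}$. For every small $\varepsilon>0$ there are two learners with the same behaviour, each with total waste at most $\varepsilon$ on every curriculum, whose values of $\mathbb E[Y_{x_1}\mid\beta]$ differ by $2\varepsilon/P(\beta)$.*

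In words, an agent can conceal a counterfactual belief only by making an equally large unnecessary change to its model.

Other counterfactuals compare several hypothetical worlds, and the agent may hold a more detailed diagram. To say what is revealed then, we need a relation between responses.

**Definition 4** (Views). Let $s$ and $t$ be responses of distinct variables $V$ and $W$ in one component. In the unit $\omega$ there is a *link* $s\to t$ if some assignment $\mathbf v$ has

$$V[\mathbf v]=s,\qquad W[\mathbf v]=t,\qquad \mathbf v(V)=\omega(s).$$

The *view* from $s$ consists of the responses reachable from $s$ by links, including $s$, together with their values. Two responses of one component are *separated* in $\omega$ if neither reaches the other.

Let $f$ be a function of all responses. Write $\omega^s$, $\omega^t$ and $\omega^{st}$ for the results of changing the value of $s$, of $t$, and of both, to given alternatives. The *interaction* of $s$ and $t$ in $f$ at $\omega$ is $f(\omega)-f(\omega^s)-f(\omega^t)+f(\omega^{st})$.

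**Theorem 2** (Complete criterion). *In any diagram, the following are equivalent.*

*(i) $\mathbb E[f]$ is revealed by conservative learning.*

*(ii) Every interaction in $f$ between separated responses is zero.*

*(iii) $\mathbb E[f]$ is a function of the distributions of the individual views.*

*Moreover, there is one conservative rule under which two models have the same behaviour exactly when each view has the same distribution in both. If (ii) fails, then under this rule almost every model has a twin with the same behaviour and a different $\mathbb E[f]$.*

The views thus form a layer between Layers 2 and 3, and it is exactly what a conservative learner cannot hide.

**Example 2.** In the confounded graph $X\to Y$, every $Y_x$ links to $X$, and $X$ links only to the response $Y_x$ with $x=\omega(X)$. So $Y_1$ and $Y_2$ are separated exactly when the natural action is neither 1 nor 2. With three actions, $P(X=1,Y_1=0,Y_2=1)$ is revealed and $P(Y_1=0,Y_2=1)$ is not. Now add a confounded root context that is a parent of both variables. It links to every response in the natural context, so both probabilities are revealed. □

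Call a nonempty set $T\subseteq D$ a *tail* if every variable of $D\setminus T$ is a parent of every variable of $T$. Tails are nested (Appendix C), so each component has a smallest one.

**Corollary 1** (Total collapse). *Conservative learning reveals all of Layer 3 if and only if, in every component $D$, each variable that is a parent of all members of the smallest tail is binary and belongs to $D$.*

The condition holds for binary variables in one component, whatever the graph. It also holds in the instrumental variable diagram with a binary treatment. At the other extreme, a diagram without confounding has no links, and a conservative learner can then hide everything beyond Layer 2. A second principle of learning covers that case as well.

A *reward* on $D$ is a linear combination $g$ of indicators of cells, so its expectation is a Layer 2 quantity. A *schedule* is a piecewise constant choice of rewards over a finite time.

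**Definition 5** (Gradient learner). A gradient learner assigns to each component and each schedule on it a full-support distribution $p$, and for each unit a linear functional $\ell_\omega$ on rewards. While a reward $g$ is applied, $p$ is continuously differentiable in time and $\dot p(\omega)=\ell_\omega(g)$.

- It obeys the *law of likelihood* if $g(\omega)\ge g(\omega')$ and $\ell_{\omega'}(g)>0$ imply $\ell_\omega(g)>0$.
- It is *teachable* if, after any schedule, sustaining the reward $-\mathbb 1\{\omega(s)=y\}$ drives the probability of $\{\omega(s)=y\}$ to zero, for every response $s$ and value $y$.

Its behaviour is the map from schedules to cell probabilities.

The first condition says that if a unit gains, so does every unit that fits the reward at least as well. We borrow its name from Hacking (1965). Exponential reweighting, which solves KL-regularised reward maximisation, satisfies both conditions. The law of likelihood also allows an unknown, history-dependent step size for each unit.

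**Theorem 3** (Collapse for gradient learners). *Suppose no component consists of a single binary variable that has parents. Then all of Layer 3 is revealed within the class of teachable gradient learners that obey the law of likelihood. The conclusion fails for the unconfounded graph $X\to Y$ with both variables binary.*

So far we have assumed that the agent has a counterfactual model. Our last result derives one from behaviour.

Suppose there is one component, and let $C$ be a variable without parents. Fix a value $c$, and consider interventions $\mathbf z$ that do not set $C$. A *filter* $(\mathbf z,A)$ is the lesson that takes the outcomes of $\mathbf V_{\mathbf z}$ that have $C=c$ and lie outside $A$, and moves their probability to a fixed outcome in another context.

A *black-box agent* reports distributions $P_h(\mathbf V_{\mathbf z})$ after each sequence $h$ of filters. We require that it obey each filter,

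$$P_{h(\mathbf z,A)}(C=c,\mathbf V_{\mathbf z}=\mathbf v)=P_h(C=c,\mathbf V_{\mathbf z}=\mathbf v)\,\mathbb 1\{\mathbf v\in A\},\tag{3}$$

and that for each $h$ its reports be coherent, meaning that some compatible SCM produces them. The SCMs for different $h$ need not be related. The agent is *monotone* if inserting an extra filter anywhere in $h$ never increases $P_h(C=c)$.

**Theorem 4** (Monotone learners have counterfactual models). *In this setting:*

*(a) A black-box agent is monotone if and only if there is a single compatible SCM $M$ such that, for all $h=(\mathbf z_1,A_1)\cdots(\mathbf z_m,A_m)$ and all $\mathbf z$ and $B$,*

$$P_h(C=c,\mathbf V_{\mathbf z}\in B)=P_M(C=c,\mathbf V_{\mathbf z_1}\in A_1,\dots,\mathbf V_{\mathbf z_m}\in A_m,\mathbf V_{\mathbf z}\in B).\tag{4}$$

*The joint distribution of all the $\mathbf V_{\mathbf z}$ on the event $C=c$ is then unique.*

*(b) If the agent is a learner with initial model $M$, the two sides of (4) differ by at most its total waste along $h$.*

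In words, if deleting more cases from a context never makes the agent think that context more common, then the agent acts exactly as though it had beliefs about individuals across worlds.

Part (b) also shows that choices alone can suffice. Let $\beta\subseteq\{C=c\}$ be factual evidence of positive probability. After the observational filter that keeps $\beta$, a conservative learner's interventional ranking in context $c$ *is* its earlier counterfactual ranking given $\beta$. The observer need not know its utility.

## 4 Discussion

**Evaluations.** For the learners above, an evaluation that includes training is strictly more informative than any evaluation of the frozen agent. Thm. 1 needs one fine-tuned copy per action, and only observational training data. Thm. 2 tells the evaluator in advance which questions can be answered. Monotonicity is a property of reported beliefs, so it can be tested without access to the agent's internals.

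**AI safety and counterfactuals.** Eq. (4) shows that counterfactual beliefs affect conduct. Two conservative agents that pass the same benchmarks can choose different actions after the same data filtering. Eq. (4) also gives an agent's counterfactual beliefs an operational meaning. It does not show that those beliefs are true of the world, so the objections of Dawid (2000) to that further claim are untouched.

**Related results.** If the agent is known to use Jeffrey conditioning, a filter is the abduction step of Pearl (2009), and identification is immediate. Diaconis & Zabell (1982) observed that Jeffrey's rule minimises variation distance, though not uniquely. Our results concern all the minimisers at once. Recovering a state from a known dynamical system is the observability problem of Hermann & Krener (1977), whereas here the dynamics are unknown too. Csiszár (1991) derives separable update rules from locality axioms, and Lem. 5 reaches a similar form from a sign condition.

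Halpern & Piermont (2024) obtain an SCM from preferences over conditional interventions. Their conditions may refer to exogenous variables and to factual outcomes, so counterfactual comparisons are among their primitives. Ours are interventional beliefs and training. Raghavan & Bareinboim (2025) characterise a different intermediate layer, the counterfactuals that can be sampled by acting physically on one individual. The link between non-disturbing sequential measurements and joint distributions is familiar in physics (Fine, 1982; Clemente & Kofler, 2015). Thm. 4 derives order independence from a one-sided condition and then obtains a causal model.

**Further assumptions.** Conservatism and the law of likelihood are assumptions about the agent's internal model. We do not claim that ordinary gradient descent on a neural network satisfies either. Bound (2) holds for any learner that fits the lesson, but it is useful only when the waste is small relative to $P(\beta)$. Thm. 2 is complete for lessons that prescribe one experiment at a time. We leave open lessons that prescribe several experiments jointly, and diagrams that impose independences within a component.

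## 5 Conclusion

The causal hierarchy limits what can be learned from a fixed set of interventional beliefs. How those beliefs respond to training carries further information. For minimal-change learners we have characterised that information exactly, and for a class of gradient learners it is the entire counterfactual layer. Assumptions about how an agent learns can therefore take the place of assumptions about the form of its world model.

### AI use statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked. No experiments are reported.

# A RELATIONSHIP TO THE HIERARCHY THEOREMS

Bareinboim et al. (2022) and Anonymous (2026) compare models that share Layer 2. Def. 3 compares learners that share Layer 2 after every curriculum. This is a finer equivalence, so the results do not conflict. The earlier theorems describe the empty curriculum, where collapse occurs only on a null set. In Thm. 1 it occurs at every agent, for utilities with any number of values and for any additional intervention $\alpha$.

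# B OBSERVATIONAL LESSONS AND COUNTERFACTUAL PREFERENCES

*Proof of Thm. 1. Strategy.* We send the removed mass to a cell in which the effect of $\mathbf z$ is known. For sharpness, we hide a perturbation and erase it only when training forces us to.

*The bound.* We split $\mathbb E'[\mathcal U(Y_{\mathbf z})]-\mathbb E[\mathcal U(Y_{\mathbf z})]$ over observational cells. Let $\beta_0=\beta\setminus\{\mathbf v^\circ\}$.

- The cells of $\beta_0$ are emptied and contribute $-\mathbb E[\mathcal U(Y_{\mathbf z})\mathbb 1_{\beta_0}]$.
- On the cell of $\mathbf v^\circ$ the intervention changes nothing, so $Y_{\mathbf z}=y^\circ$. This cell contributes $P(\beta_0)\,\mathcal U(y^\circ)$.
- Every other cell has equal gain and loss. By (1), these cells together contribute at most $w$ in absolute value.

The first two contributions sum to $P(\beta)\big(\mathcal U(y^\circ)-\mathbb E[\mathcal U(Y_{\mathbf z})\mid\beta]\big)$, whether or not $\mathbf v^\circ\in\beta$. This proves (2). Taking $\mathbf z=(x,\alpha)$ for each action $x$ gives the ranking.

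*Sharpness.* For $i,j\in\{0,1\}$, let $\omega_{ij}$ be the unit with $X=x_0$, $Y_{x_0}=i$, $Y_{x_1}=j$, and all other responses 0. Define the signed measure

$$\sigma=\delta_{\omega_{01}}-\delta_{\omega_{00}}-\delta_{\omega_{11}}+\delta_{\omega_{10}}.$$

In each experiment, the four units split into two pairs, each having opposite signs and lying within one cell. So $\sigma$ vanishes on all cells, while $\sigma(\beta\cap\{Y_{x_1}=1\})=1$.

Let $p_h$ follow Jeffrey's rule from a full-support model, filling any previously empty cell with a fixed distribution. Take $\varepsilon\le\min_{ij}p_\emptyset(\omega_{ij})$. Put $p_h^\pm=p_h\pm\varepsilon_h\sigma$, where $\varepsilon_\emptyset=\varepsilon$. While $\varepsilon_h>0$, each lesson multiplies $\varepsilon_h$ by $\min\{1,\lambda_1,\lambda_2\}$, where $\lambda_1,\lambda_2$ are the factors by which it rescales the cells of the two pairs. Once zero, $\varepsilon_h$ stays zero. By induction $\varepsilon_h\le\min_{ij}p_h(\omega_{ij})$, so $p_h^\pm$ are learners, and they have the same behaviour.

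If a lesson leaves $\varepsilon_h$ unchanged, they have no waste. Suppose it lowers $\varepsilon_h$ by $\Delta$. The cell with the smaller factor is simply rescaled. If the other pair lies in a different cell, the change there is a one-signed change plus a transfer of $\Delta$ between two units. By (1) the waste is at most $\Delta$. The decrements sum to at most $\varepsilon$, and the initial values of $\mathbb E[Y_{x_1}\mid\beta]$ differ by $2\varepsilon/P(\beta)$. □

# C CONSERVATIVE LEARNING IN A CAUSAL DIAGRAM

We first describe the structure of links and the functions of views (Lems. 1 and 2). We then show that views are revealed (Lem. 3) and that everything else can be hidden (Lem. 4). In these lemmas, units and responses belong to one fixed component $D$.

### C.1 The structure of views

Tails are nested: if $W\in T\setminus T'$ and $W'\in T'\setminus T$, then each of $W,W'$ would be a parent of the other. Let $\mathrm{cp}(T)$ be the set of common parents of a tail $T$. It contains $D\setminus T$, is disjoint from $T$, and grows as $T$ shrinks.

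A *branch* of $T$ is the set of responses $W[\mathbf v]$ with $W\in T$ and $\mathbf v$ extending a fixed assignment to $\mathrm{cp}(T)$. Two branches that share a response are nested. Let $T_V$ be the smallest tail containing $V$. For a response $s$ of $V$, let $R(s)$ be the branch of $T_V$ that contains $s$. It is the smallest branch containing $s$.

A set of responses is *closed* in a unit if no link leaves it. By Def. 4, for distinct $V,W\in D$,

$$V\notin\mathrm{Pa}_W\quad\Longrightarrow\quad V[\mathbf v]\to W[\mathbf v]\ \text{ in every unit.}\tag{5}$$

**Lemma 1.** *In every unit $\omega$:*

*(a) Every response in $R(s)$ reaches $s$.*

*(b) If $r$ reaches both $s$ and $t$, then $s$ and $t$ are not separated.*

*(c) Let $K$ be closed in $\omega$, and let $N$ be the union of $R(s)$ over some responses $s\in K$. Then $K\cup N$ is closed in every unit that agrees with $\omega$ on $K\setminus N$.*

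*Proof. Strategy.* The links in (5) do not depend on the unit, and they account for every exit from a branch.

(a) Let $s$ be a response of $V$. Consider the variables of $D$ from which $V$ can be reached by steps $W,W'$ within $D$ with $W\notin\mathrm{Pa}_{W'}$. They form a tail containing $V$, so they include $T_V$. By (5), $W[\mathbf v]$ reaches $V[\mathbf v]$ for all $W\in T_V$ and all $\mathbf v$.

It remains to show that $V[\mathbf v]$ reaches $V[\mathbf v']$ when $\mathbf v$ and $\mathbf v'$ differ in one variable $Z\in\mathrm{Pa}_V\setminus\mathrm{cp}(T_V)$. Choose $W\in T_V$ with $Z\notin\mathrm{Pa}_W$; then $W\ne V$. Reset the $V$-coordinate of both assignments to $\omega(V[\mathbf v])$, which changes neither response of $V$. Then $V[\mathbf v]\to W[\mathbf v]=W[\mathbf v']$, and $W[\mathbf v']$ reaches $V[\mathbf v']$.

(b) For a link $u\to u'$, either $u\in R(u')$ or $u'\in R(u)$, because tails are nested. By induction on its length, every path therefore contains a response $q$ such that the whole path lies in $R(q)$. Take such a $q$ on a path from $r$ to $s$, and such a $q'$ on a path from $r$ to $t$. Both branches contain $r$, so we may assume $R(q)\subseteq R(q')$. By (a), $s$ reaches $q'$, which reaches $t$.

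(c) Links out of $K\setminus N$ are unchanged and end in $K$. Consider a link $W[\mathbf v]\to W'[\mathbf v]$, in any unit, that leaves $R(s)$, where $s\in K$ is a response of $V$. Then $W'\notin T_V$. Hence $W'$ is a parent of $V$, and (5) gives $V[\mathbf v]\to W'[\mathbf v]$ in $\omega$. Since $R(V[\mathbf v])=R(s)$, part (a) shows that $s$ reaches $V[\mathbf v]$ in $\omega$. Thus $W'[\mathbf v]\in K$. □

**Lemma 2.** *A function $f$ on units has no interaction between separated responses if and only if it is a sum of functions that each depend on one view.*

*Proof. Strategy.* No view sees a separated pair. Conversely, we build up a unit one strongly connected class at a time.

Let $s,t$ be separated in $\omega$. Apply Lem. 1(c) with $K$ the set reachable from $s$ and $N=R(s)$. The set $K\cup N$ excludes $t$, by Lem. 1(a), and is closed in each of $\omega,\omega^s,\omega^t,\omega^{st}$. By symmetry, $s$ and $t$ are separated in all four units.

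Now fix $r$. If $r$ reaches neither $s$ nor $t$ in $\omega$, its four views coincide. Otherwise, say it reaches $t$. It then also reaches $t$ in $\omega^t$, and by Lem. 1(b) it reaches $s$ in neither unit. So its view is the same in $\omega$ and $\omega^s$, and the same in $\omega^t$ and $\omega^{st}$. In both cases every function of this view has zero interaction.

For the converse, fix a default unit $\omega_0$. Write $\omega|K$ for the unit equal to $\omega$ on $K$ and to $\omega_0$ elsewhere. For a strongly connected class $\Gamma$ of the links of $\omega$, let $K_\Gamma$ be the set reachable from it. We claim that

$$f(\omega)-f(\omega_0)=\sum_\Gamma\big[f(\omega|K_\Gamma)-f(\omega|(K_\Gamma\setminus\Gamma))\big].\tag{6}$$

The view from any $r\in\Gamma$ determines both $\Gamma$ and its term. Dividing each term equally among the members of $\Gamma$ therefore proves the lemma.

Order the classes so that the union $K$ of those preceding $\Gamma$ is always closed and contains $K_0=K_\Gamma\setminus\Gamma$. By telescoping, (6) follows once we show that

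$$f(\omega|(K\cup\Gamma))-f(\omega|K)=f(\omega|K_\Gamma)-f(\omega|K_0).$$

Changing one coordinate at a time, the difference of the two sides is a sum of interactions between responses $s\in\Gamma$ and $t\in K\setminus K_0$, at units that agree with $\omega$ on $K_0$. We show that $s$ and $t$ are separated in every such unit. By Lem. 1(c), both

$$K_\Gamma\cup\bigcup_{s'\in\Gamma}R(s')\qquad\text{and}\qquad K\cup\bigcup_{t'\in K\setminus K_0}R(t')$$

are closed there. The first contains $s$. It excludes $t$, because $t\notin K_\Gamma$ and $t$ does not reach $\Gamma$ in $\omega$. The second contains $t$. It excludes $s$, because $s\notin K$ and $s$ reaches no member of $K\setminus K_0$ in $\omega$. □

### C.2 Revealing and hiding

**Lemma 3.** *The behaviour of a conservative learner determines the distribution of every view.*

*Proof. Strategy.* Each link supplies a cell into which mass can be moved without affecting the event built so far.

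List the responses of a possible view as $s_1,\dots,s_n$, with values $y_1,\dots,y_n$, so that $s_1$ is its origin and each later response is linked from an earlier one. Let $f_j$ be the indicator that $\omega(s_i)=y_i$ for all $i\le j$. Then $f_n$ is the indicator of this view. We show by induction that behaviour determines $\mathbb E_h[f_j]$ after every curriculum $h$. For $j=1$, this is a cell probability.

Let $s_i=V[\mathbf v]$ and $s_{j+1}=W[\mathbf v]$, with $i\le j$ and $\mathbf v(V)=y_i$. Take the experiment that leaves $\{V,W\}$ free and sets the other variables as in $\mathbf v$. On units with $f_j=1$, its outcome for $W$ is $\omega(s_{j+1})$.

Choose $y'\ne y_i$, and let $A^\circ$ be the cell with outcome $V=y'$, $W=\mathbf v(W)$. On $A^\circ$ the parents of $V$ take their values in $\mathbf v$, so $\omega(s_i)=y'$ and $f_j=0$. Let $A$ be the union of the cells other than $A^\circ$ in which $W=y_{j+1}$. Then $f_j\mathbb 1_A=f_{j+1}$.

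Extend $h$ to $h'$ by the lesson that moves all mass of $A$ to $A^\circ$. This lesson is determined by the behaviour at $h$. By (1), no unit outside $A\cup A^\circ$ changes probability. Hence $\mathbb E_h[f_{j+1}]=\mathbb E_h[f_j]-\mathbb E_{h'}[f_j]$. □

**Construction 1** (A hiding rule). Consider a lesson on the experiment $(S,\mathbf z)$, with current outcome distribution $P$ and target $Q$. Let $V$ be the first variable of $S$ in a fixed topological order, let $s_0$ be its response to $\mathbf z$, and put $R=R(s_0)$.

No member of $S$ is a parent of $V$. Hence $S\subseteq T_V$, and $\mathbf z$ fixes $\mathrm{cp}(T_V)$. The cell of a unit therefore depends only on its values on $R$.

Fix one representative unit in each cell. Select each unit of a cell $A$ with $P(A)>Q(A)$ with probability $1-Q(A)/P(A)$. Give it a destination cell $A'$ with probability proportional to $(Q(A')-P(A'))^+$. Overwrite its values on $R$ with those of the representative of $A'$. The result fits $Q$, and the rule is conservative by (1).

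**Lemma 4.** *Under Con. 1, two models whose views have the same distributions have the same behaviour.*

*Proof. Strategy.* The evolution of a view depends only on that view.

Let $\mathbf v$ be the outcome of the experiment at $\omega$. Since $\mathbf v(V)=\omega(s_0)$, the response $s_0$ links to $W[\mathbf v]$ for every other $W\in S$. So any view containing $s_0$ determines the cell. In particular, the two models have the same Layer 2, and they use the same selection and destination probabilities.

Fix $r$, and let $K$ be the set reachable from $r$ in $\omega$. If $K\cap R=\emptyset$, overwriting does not affect the view from $r$. Otherwise $s_0\in K$ by Lem. 1(a). The view then determines the cell, and hence the probabilities of selection and of each destination. By Lem. 1(c), $K\cup R$ is closed in the overwritten unit, and its values there are determined by the old view and the destination. These therefore determine the new view. Equality of view distributions is thus preserved by each lesson. □

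*Proof of Thm. 2. Strategy.* We apply the lemmas one component at a time.

Let $O_D$ be the span of the functions of single views in $D$. If (ii) holds, Lem. 2 shows that $f$ lies in $O_D$ as a function of the unit of $D$, for every $D$ and every choice of the other units. Hence $f\in\bigotimes_D O_D$. Components are independent, so $\mathbb E[f]$ is a polynomial in view probabilities, which is (iii). Lem. 3 shows that (iii) implies (i). Lems. 3 and 4 give the statement about a single rule.

Suppose (ii) fails for responses $s,t$ of $D$, at a unit $\omega$ of $D$ and some choice of the other units. Put $\sigma=\delta_\omega-\delta_{\omega^s}-\delta_{\omega^t}+\delta_{\omega^{st}}$. By Lem. 2, $\sigma$ annihilates $O_D$. If $p_D$ has full support and $\varepsilon$ is small, replacing $p_D$ by $p_D+\varepsilon\sigma$ gives a model with the same behaviour under Con. 1. It changes $\mathbb E[f]$ by $\varepsilon$ times a multilinear function of the other components' distributions. This function is nonzero at some point masses, and hence outside a Lebesgue null set. So almost every model has a twin, and (i) fails. □

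*Proof of Cor. 1. Strategy.* By Thm. 2, applied to indicators of units, total collapse holds exactly when no two responses are ever separated.

Let $T$ be the smallest tail of $D$. Suppose some $Z\in\mathrm{cp}(T)$ lies outside $D$ or has at least three values. Label one value of each variable 0, and take the unit in which all responses are 0. There are two distinct assignments to $\mathrm{cp}(T)$ that are nonzero throughout $D\setminus T$. No link enters either of their branches from outside. Indeed, links between responses of $T$ stay within a branch, and a link from a variable of $D\setminus T$ requires that variable to equal 0. Responses in these two branches are therefore separated.

Conversely, suppose $\mathrm{cp}(T)\subseteq D$ and all its members are binary. Then $\mathrm{cp}(T')=D\setminus T'$ for every tail $T'$. Take $s=V[\mathbf v]$ and $t=W[\mathbf v']$, with $T_V\subseteq T_W$. Changing $\mathbf v$ outside $D$ does not change $R(s)$. By Lem. 1(a), we may thus assume that $\mathbf v$ and $\mathbf v'$ agree outside $D$.

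If they also agree on $D\setminus T_W$, then $s\in R(t)$ and $s$ reaches $t$. Otherwise, let $Z$ be the first variable of $D\setminus T_W$ on which they differ. It is a parent of $V$ and of $W$, and its own parents lie outside $T_W$. Hence $Z[\mathbf v]=Z[\mathbf v']=:u$, and both $s$ and $t$ link to $u$ by (5). Since $Z$ is binary, $\omega(u)$ equals $\mathbf v(Z)$ or $\mathbf v'(Z)$. So $u$ links to $s$ or to $t$, and they are not separated. □

# D GRADIENT LEARNERS

A component consisting of one parentless variable has only Layer 2 quantities. For any other component allowed in Thm. 3, the space $L$ of rewards has dimension at least 4. Fix such a component $D$.

**Lemma 5** (Form of the update). *After any schedule, either all $\ell_\omega$ vanish, or there are weights $a_\omega>0$ such that*

$$\ell_\omega(g)=a_\omega\big(g(\omega)-m(g)\big),$$

*where $m(g)$ is the mean of $g$ under the normalised weights.*

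*Proof. Strategy.* Each unit defines a line in the dual of $L$. The law of likelihood forces these lines through one point.

Applying the law of likelihood to $g$ and to $-g$ gives

$$g(\omega)=g(\omega')\quad\Longrightarrow\quad\operatorname{sign}\ell_\omega(g)=\operatorname{sign}\ell_{\omega'}(g).\tag{7}$$

Since $\sum_\omega\ell_\omega=0$, each $\ell_\omega$ vanishes on constants.

Suppose some $\ell_\omega$ is zero. The reward that counts the responses on which a unit agrees with $\omega$ is uniquely maximised at $\omega$, and so is every nearby reward. Under these rewards no unit can gain, so none changes. By linearity, all the functionals vanish. From now on, assume that none is zero.

Let $e_\omega$ be evaluation at $\omega$. These are distinct points of the affine space $\{e\in L^*:e(1)=1\}$, and they do not lie in a plane because $\dim L\ge4$. Consider the lines $e_\omega+\mathbb R\ell_\omega$. By (7), the functionals $\ell_\omega$, $\ell_{\omega'}$ and $e_\omega-e_{\omega'}$ are linearly dependent. Any two of the lines therefore meet, possibly at infinity.

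Pairwise meeting projective lines are concurrent or coplanar. To see this, take two distinct ones, meeting at $o$. A line that misses $o$ lies in their plane, and it forces all the lines through $o$ into that plane too. Our lines are not coplanar, so they share a point $b$.

If $b$ is at infinity, then $\ell_\omega=c_\omega\ell^*$ with nonzero $c_\omega$ summing to zero. Whenever $c_\omega>0>c_{\omega'}$, (7) makes $e_\omega-e_{\omega'}$ parallel to $\ell^*$. All the points $e_\omega$ are then collinear, a contradiction.

If $b=e_{\omega_0}$, then each other $\ell_\omega$ is parallel to $e_\omega-e_{\omega_0}$. By (7), $\ell_{\omega_0}$ is parallel to all these differences, again a contradiction.

Thus $\ell_\omega=a_\omega(e_\omega-b)$ with $a_\omega\ne0$. For each $\omega$, choose $\omega'$ with $e_\omega-b$ and $e_{\omega'}-b$ linearly independent. A reward on which both equal 1 shows, by (7), that $a_\omega$ and $a_{\omega'}$ have the same sign. A reward on which they equal $1$ and $-1$ shows, by the law of likelihood, that this sign is positive. Finally, $\sum_\omega\ell_\omega=0$ gives $b=m$. □

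*Proof of Thm. 3. Strategy.* The response of Layer 2 to training measures the unknown step sizes. We then integrate the rate at which an event loses probability while it is trained away.

Write $a(f)=\sum_\omega a_\omega f(\omega)$ and $\tau=a(1)$, and identify events with their indicators. For $g,g'\in L$, behaviour determines the rate $J(g,g')$ at which $\mathbb E[g']$ changes under the reward $g$. By Lem. 5,

$$J(g,g')=\tau\,\mathrm{Cov}_m(g,g').$$

So $J$ vanishes exactly when all $\ell_\omega$ do. In that case set $a=0$ and $m=0$.

Otherwise, let $A=\{\omega(s)=y\}$. Choose an experiment with $S=D$ that has a cell $A_1\subseteq A$. It has at least three cells, so its other cells can be grouped into two nonempty events $A_2,A_3$. For $i\ne j$,

$$J(A_i,A_j)=-\tau\,m(A_i)\,m(A_j).$$

These three numbers determine the ratios of the $m(A_i)$, hence their values, and hence $\tau$. Then $J(A,A_1)=\tau\,m(A_1)(1-m(A))$ determines $m(A)$.

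Let $f$ be a product of indicators of such events. We show by induction on the number of factors that behaviour determines $\mathbb E[f]$ and $a(f)$ after every schedule. This holds for $f=1$. Assume it for $f$. Under the reward $\mathbb 1_A$,

$$\frac{d}{dt}\mathbb E[f]=a(f\mathbb 1_A)-m(A)\,a(f),$$

so $a(f\mathbb 1_A)$ is determined after every schedule. Under the sustained reward $-\mathbb 1_A$,

$$\frac{d}{dt}\mathbb E[f\mathbb 1_A]=-(1-m(A))\,a(f\mathbb 1_A).$$

By teachability, $\mathbb E[f\mathbb 1_A]\le P(A)$ tends to zero. Its value when this training starts is therefore

$$\int_0^\infty(1-m_t(A))\,a_t(f\mathbb 1_A)\,dt,$$

which is determined by behaviour. The indicator of each unit is such a product, so $p_D$ is revealed.

*The binary exception.* Write the units of $Y$ as pairs $(i,j)$ of values of its two responses. Rewards have the form $g=g_1i+g_2j+\text{const}$.

Let the first learner be $p\propto p_\emptyset\exp(\int g\,dt)$, with odds ratio $p_{11}p_{00}/(p_{10}p_{01})\in(1,2)$. Training preserves this ratio. Let $\theta_1,\theta_2$ be the means of $i,j$, let $\Sigma$ be their covariance matrix, and let $\gamma=\Sigma_{12}>0$. Then $\dot\theta=\Sigma(g_1,g_2)^\top$.

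Let the second learner hold the product distribution $q$ with the same means. It has the same behaviour and a different Layer 3, and both learners are teachable. It remains to check the law of likelihood for $q$. Put

$$a_{ij}=\frac{\det\Sigma}{(2q-p)_{1-i,1-j}}.$$

The denominators are positive. We have $p<q$ on discordant pairs. Also $q_{11}=p_{11}(1-p_{00})+p_{10}p_{01}>p_{11}/2$, and likewise $q_{00}>p_{00}/2$. Substituting $p_{ij}=q_{ij}+(-1)^{i+j}\gamma$ and differentiating $q$ gives, for $j=0,1$,

$$\frac{\dot q_{1j}}{a_{1j}}-\frac{\dot q_{0j}}{a_{0j}}=\frac{\theta_2(1-\theta_2)\dot\theta_1-\gamma\dot\theta_2}{\det\Sigma}=g_1.$$

The symmetric identity holds for $g_2$. Thus $\dot q_{ij}=a_{ij}(g(i,j)-b)$ for a number $b$ common to all four units, which implies the law of likelihood. □

# E BLACK-BOX AGENTS

*Proof of Thm. 4. Strategy.* Monotonicity makes repeated filters redundant, and this forces the order of filters to be irrelevant. Filtering on every experiment then isolates individual units.

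(a) Eq. (4) clearly implies monotonicity, and it determines the joint distribution on $C=c$. Conversely, assume monotonicity and put $\mu(h)=P_h(C=c)$. This does not depend on the experiment, because $C$ has no parents and is not set. By (3),

$$\mu(h(\mathbf z,A))=P_h(C=c,\mathbf V_{\mathbf z}\in A).\tag{8}$$

So $\mu$ is additive in its last filter. Also, $\mu((\mathbf z,A')(\mathbf z,A))=0$ when $A'$ and $A$ are disjoint. By monotonicity, $\mu$ vanishes on every sequence that contains such a pair.

If $h$ contains $(\mathbf z,A')$ with $A'\subseteq A$, it follows that $\mu(h(\mathbf z,A^c))=0$. Hence

$$\mu(h(\mathbf z,A))=\mu(h).\tag{9}$$

Let $h'$ be a permutation of $h$. By (9) and monotonicity, $\mu(h)=\mu(hh')\le\mu(h')$. By symmetry, $\mu(h)=\mu(h')$.

A *profile* $\xi$ chooses one outcome $\xi_{\mathbf z}$ for each intervention $\mathbf z$. Let $k_\xi$ list all the filters $(\mathbf z,\{\xi_{\mathbf z}\})$ in a fixed order. Repeated additivity gives $\mu(h)=\sum_\xi\mu(hk_\xi)$. If $\xi$ fails a filter of $h$, its term is zero. Otherwise $\mu(hk_\xi)=\mu(k_\xi h)=\mu(k_\xi)$, by (9). Therefore

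$$\mu(h)=\sum_{\xi\text{ passes all filters of }h}\mu(k_\xi).\tag{10}$$

Suppose $\mu(k_\xi)>0$. By (8) and (9), after $k_\xi$ the agent is certain, given $C=c$, that $\mathbf V_{\mathbf z}=\xi_{\mathbf z}$ for every $\mathbf z$. By coherence, some SCM produces these reports. Any unit of positive probability with $C=c$ in that SCM has profile $\xi$. Choose one and call it $\omega_\xi$.

Define $M$ by giving mass $\mu(k_\xi)$ to each $\omega_\xi$. On units with $C\ne c$, copy a model of the agent's initial reports. By (10) with $h$ empty, the total mass is 1. Since there is one component, $M$ is compatible with the diagram. Eqs. (8) and (10) give (4).

(b) Let $q_j$ be the learner's distribution after $j$ filters, restricted to $C=c$. Let $F_j=\{\mathbf V_{\mathbf z_j}\in A_j\}$, and let $w_j$ be the waste of the $j$th filter. In context $c$, that filter empties the cells outside $F_j$ and preserves the probability of the others. By (1),

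$$q_j=q_{j-1}\mathbb 1_{F_j}+\eta_j,$$

where the positive and negative parts of $\eta_j$ each have mass at most $w_j$. Unrolling gives

$$q_m=q_0\prod_{j\le m}\mathbb 1_{F_j}+\sum_{j\le m}\eta_j\prod_{i>j}\mathbb 1_{F_i}.$$

On any event, the $j$th error term lies in $[-w_j,w_j]$. Summing over $j$ proves the bound. □
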